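# The Minimax Rate for the Best Linear Classifier when the Label Probability Jumps across a Curved Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear classifiers for a label $Y=\pm1$ and a feature $X\in[-1,1]^d$, $d\ge2$. The model is misspecified: the conditional probability of the label jumps across the graph of a function of Hölder smoothness $\beta\ge1$. We assume that the best hyperplane, with parameter $a^*$, crosses this graph in a regular way. For $\beta>1$ and a continuous feature density, the empirical risk minimizer then converges to $a^*$ at the exact rate $n^{-1/3}$, even if the labels are free of noise.

We determine how far this rate can be improved. When the features are uniform and the labels are flipped with a known constant probability, possibly zero, the minimax rate for $a^*$ is exactly $n^{-\alpha}$, where
$$\alpha=\frac{\beta\,(2\beta+d-1)}{(2\beta+1)(\beta+d-1)} .$$
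The excess prediction error of an optimal linear classifier is of order $n^{-2\alpha}$, which is $o(1/n)$ when $d<2\beta^2-\beta+1$.

We also allow an unknown feature density and variable noise, of smoothness $\gamma\ge\beta$ on either side of the graph. The minimax rate is then $n^{-\alpha}+n^{-\gamma/(2\gamma+1)}$, up to a logarithmic factor in the first term.

**Keywords:** classification, cube root asymptotics, minimax lower bound, misspecified model, boundary estimation

## 1. Introduction

A classifier is often required to have a simple form, although the Bayes rule does not. The target is then the best classifier of that form. This paper asks how accurately it can be found when the two classes meet along a sharp boundary.

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ with distribution $P$. Here $Y\in\{-1,1\}$ and $X=(U,V)$, with $U\in\mathcal U:=[-1,1]^{d-1}$, $V\in[-1,1]$ and $d\ge2$. Let $z(u):=(u,1)\in\mathbb R^d$ and $k_a(u):=a^Tz(u)$. The model class consists of the classifiers
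$$h_a(u,v):=2\cdot\mathbb 1\{v\le k_a(u)\}-1,\qquad a\in\mathcal A:=\{a:\ |a_1|+\dots+|a_d|\le 3/4\}.$$
We write $L(a):=P(h_a(X)\ne Y)$ for the prediction error and $a^*$ for its minimizer over $\mathcal A$. An empirical risk minimizer $\hat a_n$ minimizes the number of training errors over $\mathcal A$. Finally, $F_0(x):=P(Y=1\mid X=x)$.

Mohammadi and van de Geer (2005) describe two kinds of behavior of empirical risk minimizers. Under differentiability assumptions, the theorem of Kim and Pollard (1990) gives the rate $n^{-1/3}$, whether or not the model contains the Bayes rule. For a one-dimensional feature, a jump of $F_0$ at the best threshold gives the rate $n^{-1}$. In higher dimensions there is a third possibility: $F_0$ jumps, but along a surface that the model can only cross. This is our subject. The empirical risk minimizer gains nothing in rate from such a jump, and we find how much other estimators can gain.

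Two lines of work are close to ours. The first concerns smooth $F_0$. Merkl and Mohammadi (2007) prove cube root lower bounds for a threshold. With $\beta$ derivatives, smoothing the empirical risk gives the optimal rate $n^{-\beta/(2\beta+1)}$, see Horowitz (1992, 1993), and Feng et al. (2022) for sparse high-dimensional models. Chen and Gao (2026) obtain the same minimax rate for integrals of a smooth regression function over a hypersurface.

The second line concerns sharp boundaries. A boundary of smoothness $\beta$ can be recovered at the rate
$$\varepsilon_n:=n^{-\beta/(\beta+d-1)},$$
see Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995). Volume-type functionals of a support can be estimated at the faster rate $(\varepsilon_n/n)^{1/2}$, see Korostelev and Tsybakov (1993), Gayraud (1997) and Reiß and Selk (2017). The parameter $a^*$ is not of this type, because it depends on hyperplane sections of the Bayes set.

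For a known feature distribution, constant noise and a regular crossing, we obtain the rate
$$n^{-\alpha}=(\varepsilon_n/n)^{\beta/(2\beta+1)}.\tag{1}$$
It equals $\varepsilon_n$ for $d=2$. For $d\ge3$ it is polynomially faster than both $\varepsilon_n$ and $n^{-\beta/(2\beta+1)}$, and to our knowledge it is new.

Our lower bound uses the classical comparison of two priors (see Tsybakov, 2009). Its main ingredient is a Hellinger bound for noise-free labels, Lemma 9. Our estimator combines Horowitz's smoothing with the idea of Korostelev and Tsybakov of correcting a pilot set on a second sample. To avoid a logarithmic loss, we add weights that have mean exactly zero wherever the pilot has failed.

Section 2 contains the assumptions and the matching lower and upper bounds. In Section 3, the noise level and then also the feature density are unknown. All proofs are in Section 4.

The distribution of $X$ is $G$, with density $g$, and $P_n$ denotes an empirical average. The Euclidean norm is $\|\cdot\|$. The Hölder norm $\|f\|_\beta$ is the maximum of the suprema of the partial derivatives of order at most $j:=\lceil\beta\rceil-1$ and of the $(\beta-j)$-Hölder constants of those of order $j$. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters of the class of distributions.

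## 2. The Minimax Rate

Let $m:=(1-2F_0)g$, so that $L(a)=\int_{v\le k_a(u)}m\,dx+P(Y=1)$. Under the assumptions below, the gradient of $L$ near $a^*$ is
$$\Psi(a):=\int_{\mathcal U} m(u,k_a(u))\,z(u)\,du .$$

We first explain (1) informally. To find the zero of $\Psi$, one has to estimate an integral over a hyperplane. Averaging the labels over a slab of width $w$ gives bias $w^\beta$ and variance $1/(nw)$. If $F_0$ jumps, then the sign of $m$ can be predicted outside a band of width $\varepsilon_n$ around the Bayes boundary. This band covers a fraction $\varepsilon_n$ of the slab, so the variance can be reduced to $\varepsilon_n/(nw)$. Balancing this against the bias gives (1).

It is less clear that nothing more can be gained inside the band, especially when the labels are deterministic. The reason is that oscillations of the boundary that are too fine to be resolved act as label noise there. They can hide a small systematic displacement of the boundary near the hyperplane.

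### 2.1 Assumptions and the Empirical Risk Minimizer

Fix $\beta\ge1$ and $M\ge1$. The first assumption describes the jump.

**Assumption A:** We have $1/M\le g\le M$. There is a function $b:\mathcal U\to[-3/4,3/4]$ with $\|b\|_\beta\le M$ such that $h_0(u,v):=2\cdot\mathbb 1\{v\le b(u)\}-1$ satisfies $(2F_0-1)h_0\ge1/M$. For each $u$, the function $m(u,\cdot)$ is continuous except at $b(u)$.

Thus $h_0$ is the Bayes classifier. The second assumption says that the crossing is regular.

**Assumption B:** The ball $\mathcal N:=\{a:\|a-a^*\|\le1/M\}$ lies in $\mathcal A$, and the following hold.

(i) $L(a)-L(a^*)\ge\|a-a^*\|^2/M$ on $\mathcal A$, and $(a-a^*)^T\Psi(a)\ge\|a-a^*\|^2/M$ on $\mathcal N$.

(ii) For all $a\in\mathcal N$, all $t>0$ and all axis-parallel cubes $Q\subset\mathcal U$, with side $\ell$ say,
$$\operatorname{vol}\{u\in Q:\ |b(u)-k_a(u)|\le t\}\le M\,t\,\ell^{d-2}.$$

(iii) The coordinates of $\Psi$ have $\beta$-Hölder norm at most $M$ on $\mathcal N$.

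Condition (ii) excludes $b=k_{a^*}$, so the model is misspecified.

For a density $g$ and $q\in(0,1]$, let $\mathcal P(g,q)$ be the class of distributions with feature density $g$ that satisfy Assumptions A and B and have $2F_0-1=qh_0$. In other words, the Bayes label is flipped with probability $(1-q)/2$. For uniform features, Assumption B follows from transversality.

**Lemma 1** *Let $\beta>1$, let $g$ be uniform, and let $2F_0-1=qh_0$, where $|b|\le3/4$ and $\|b\|_\beta<\infty$. Suppose that $a^*$ is an interior point of $\mathcal A$. Suppose also that at every zero $u$ of $b-k_{a^*}$ there is an index $i$ with $|u_i|<1$ and $\partial_i(b-k_{a^*})(u)\neq0$. Then Assumptions A and B hold for all large $M$.*

An example is $b(u)=u_1^2-1/4$, for which $a^*=0$.

Since $m$ is discontinuous, Theorem 4 of Mohammadi and van de Geer (2005) does not apply. Its conclusion nevertheless holds, by the same appeal to Kim and Pollard (1990). We record this as a benchmark.

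**Theorem 2** *Suppose that Assumptions A and B hold with $\beta>1$, and that $g$ is continuous. Then $n^{1/3}(\hat a_n-a^*)$ converges in distribution to a random vector that is almost surely non-zero.*

### 2.2 Lower and Upper Bounds

Recall that
$$\alpha:=\frac{\beta\,(2\beta+d-1)}{(2\beta+1)(\beta+d-1)} .$$

**Theorem 3** *Let $g$ be uniform, let $q\in(0,1]$, and let $M\ge M_0(d,\beta,q)$. There is a $c>0$ such that for all large $n$ and every estimator $\tilde a_n$,*
$$\sup_{P\in\mathcal P(g,q)}\mathbf P\big(\|\tilde a_n-a^*\|\ge c\,n^{-\alpha}\big)\ge\frac15 .$$

**Theorem 4** *For any $g$ and any $q\in(0,1]$, there is an estimator $\tilde a_n\in\mathcal A$, depending on $\beta$, $M$, $g$ and $q$, such that*
$$\sup_{P\in\mathcal P(g,q)}\mathbb E\|\tilde a_n-a^*\|^2\le C\,n^{-2\alpha}.$$

By Assumption B, $L(a)-L(a^*)$ lies between two constant multiples of $\|a-a^*\|^2$ on $\mathcal A$. This gives the rate for the prediction error.

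**Corollary 5** *Under the conditions of Theorem 3, with the infimum taken over all estimators with values in $\mathcal A$,*
$$\inf_{\tilde a_n}\ \sup_{P\in\mathcal P(g,q)}\mathbb E\big[L(\tilde a_n)-L(a^*)\big]\asymp n^{-2\alpha}.$$

For Lipschitz boundaries, $\alpha=(d+1)/(3d)$. This is $1/2$ for $d=2$ and $4/9$ for $d=3$, and it decreases to $1/3$. For $\beta=2$ the values are $2/3$ and $3/5$, with limit $2/5$.

In general, $\alpha>1/2$ if and only if $d<2\beta^2-\beta+1$. The optimal excess prediction error is then smaller than the order $1/n$ that Mohammadi and van de Geer obtain for a correctly specified jump. For the empirical risk minimizer it is of order $n^{-2/3}$.

## 3. Rates of Convergence with Less Information

In this section, we drop first the knowledge of $q$ and then that of $g$.

### 3.1 The Case of an Unknown Noise Level

The natural estimator of $q$ has an error of order $n^{-1/2}$, which may be much larger than $n^{-\alpha}$. This does not affect the exponent.

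**Theorem 6** *For any $g$, there is an estimator $\tilde a_n\in\mathcal A$, depending on $\beta$, $M$ and $g$ only, such that for $n\ge2$,*
$$\sup_{1/M\le q\le1}\ \sup_{P\in\mathcal P(g,q)}\mathbb E\|\tilde a_n-a^*\|^2\le C\,n^{-2\alpha}\log n .$$

### 3.2 Extension to an Unknown Density and Variable Noise

Let $\gamma\ge\beta$. As in Mohammadi and van de Geer (2005), we impose smoothness on $m$ in the direction of $v$.

**Assumption C:** For each $u$, the function $m(u,\cdot)$ has $\gamma$-Hölder norm at most $M$ on $[-1,b(u)]$ and on $(b(u),1]$.

Let $\mathcal P_\gamma$ be the class of all distributions that satisfy Assumptions A, B and C.

**Theorem 7** *Let $\gamma\ge\beta\ge1$ and $M\ge M_0(d,\beta,\gamma)$. For all large $n$,*
$$c\Big(n^{-2\alpha}+n^{-\frac{2\gamma}{2\gamma+1}}\Big)\le\inf_{\tilde a_n}\sup_{P\in\mathcal P_\gamma}\mathbb E\|\tilde a_n-a^*\|^2\le C\Big(n^{-2\alpha}\log n+n^{-\frac{2\gamma}{2\gamma+1}}\Big).$$
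*The lower bound holds already for noise-free labels.*

For $\beta=\gamma=1$, the cube root rate is therefore optimal in spite of the jump. For $\beta=1$, $d=3$ and $\gamma>4$, the first term dominates and the exponent is again $4/9$.

We do not know whether the logarithm in Theorems 6 and 7 is needed. We do not treat tangential crossings or adaptation to unknown smoothness.

## 4. Proofs

For uniform $g$ and $2F_0-1=qh_0$, we have on $\mathcal A$
$$L(a)=\text{const}+q2^{-d}\int|k_a-b|\,du,\qquad \Psi(a)=q2^{-d}\int\operatorname{sign}(k_a-b)\,z\,du,\tag{2}$$
the latter whenever $\{k_a=b\}$ is a null set. In particular, $L$ is then convex.

### 4.1 Proof of Lemma 1 and Theorem 2

**Proof of Lemma 1** Assumption A is clear. Let $\Gamma$ be the zero set of $b-k_{a^*}$. We can cover $\Gamma$ by finitely many relatively open boxes of the following kind. For some $i$ and all $a$ near $a^*$, the derivative $\partial_i(b-k_a)$ is bounded away from zero on the box, and each segment of the box in direction $i$ contains exactly one zero of $b-k_a$. Outside the boxes, $|b-k_a|$ is bounded below. This gives B(ii).

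By the implicit function theorem, the zero is a $\beta$-Hölder function of $a$, uniformly in the other coordinates. Insert a smooth partition of unity in (2) and integrate over $u_i$ first. This gives B(iii) and
$$\Psi'(a^*)=q2^{1-d}\int_\Gamma\frac{zz^T}{\|\nabla(b-k_{a^*})\|},$$
where the integral is with respect to surface measure (counting measure if $d=2$).

If this matrix were singular, then $\Gamma\subset\{k_t=0\}$ for some $t\neq0$. The function $\operatorname{sign}(k_{a^*}-b)$ would be constant on each of the convex sets $\{k_t>0\}$ and $\{k_t<0\}$. It would therefore equal $\pm1$ or $\pm\operatorname{sign}k_t$ almost everywhere. But $\Psi(a^*)=0$ says that it is orthogonal to both $1$ and $k_t$, a contradiction. So the matrix is positive definite, and B(i) follows from the convexity of $L$. ■

**Proof of Theorem 2** We use the following case of Theorem 1.1 of Kim and Pollard (1990). Let $\{\phi_a\}$ be a uniformly bounded VC-subgraph class with $\phi_{a^*}=0$. Let $\hat a_n$ minimize $P_n\phi_a$ and converge in probability to $a^*$, the unique and interior minimizer of $P\phi_a$. Suppose that

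- $P\phi_a$ is twice differentiable at $a^*$, with positive definite Hessian $\mathcal V$;
- $P|\phi_a-\phi_{a'}|=O(\|a-a'\|)$ and $P\sup_{\|a-a^*\|\le R}\phi_a^2=O(R)$;
- $\Sigma(s,t):=\lim_{\tau\to\infty}\tau P\phi_{a^*+s/\tau}\phi_{a^*+t/\tau}$ exists, and the Gaussian process $Z$ with mean $t^T\mathcal Vt/2$ and covariance $\Sigma$ has non-degenerate increments.

Then $n^{1/3}(\hat a_n-a^*)$ converges in distribution to $\arg\min Z$.

Take $\phi_a(x,y)=\mathbb 1(h_a(x)\ne y)-\mathbb 1(h_{a^*}(x)\ne y)$. Consistency follows from B(i) and the uniform law of large numbers. The first condition follows from B(i) and B(iii), and the second from $g\le M$.

The product $\phi_a\phi_{a'}$ is the indicator that both $h_a$ and $h_{a'}$ differ from $h_{a^*}$. By dominated convergence,
$$\Sigma(s,t)=\int g(u,k_{a^*}(u))\min(|k_s(u)|,|k_t(u)|)\,\mathbb 1(k_s(u)k_t(u)>0)\,du .$$
Hence $\operatorname{Var}(Z(s)-Z(t))=\int g(u,k_{a^*}(u))\,|k_{s-t}(u)|\,du>0$ for $s\ne t$. On a ray from the origin, $Z$ is a multiple of Brownian motion plus a parabola. So $\min Z<0=Z(0)$ almost surely. ■

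### 4.2 Proof of Theorem 3

We first construct a family of boundaries. Write $u=(u_1,u')$, where $u'$ is absent if $d=2$. Let $B\ge-1/2$ be an even $C^\infty$ function on $[-1,1]$, non-decreasing on $[0,1]$, with $B(x)=|x|-1/2$ for $|x|\ge1/4$.

Let $\sigma_+$ and $\sigma_-$ be $C^\infty$ functions of $(v,u')$ that vanish for $|v|\ge1/8$ and satisfy $\|\sigma_\pm\|_\beta\le c_0\le1/2$. For $|u_1|\le1/4$, put $b_\sigma(u):=B(u_1)$. For $\pm u_1\ge1/4$, let $b_\sigma(u)$ be the unique solution $v$ of
$$|u_1|=1/2+v+\sigma_\pm(v,u').\tag{3}$$
The graph of $b_\sigma$ is a valley whose two walls are displaced horizontally by $\sigma_\pm$. For $\pm u_1\ge1/4$, the Bayes label is $1$ exactly when the left side of (3) is at least the right side. Let $P_\sigma$ be the distribution with boundary $b_\sigma$, uniform features and noise parameter $q$.

**Lemma 8** *If $c_0$ is small and $M$ is large, then $P_\sigma\in\mathcal P(g,q)$ for all such $\sigma$, and*
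$$c\|\Psi(0)\|\le\|a^*\|\le C\|\Psi(0)\|.$$
*Moreover, with $\sigma_\pm$ evaluated at $(0,u')$,*
$$\Psi(0)=q2^{-d}\int\big(\sigma_++\sigma_+^2-\sigma_--\sigma_-^2,\ \ 2(\sigma_++\sigma_-)u',\ \ 2(\sigma_++\sigma_-)\big)\,du'.\tag{4}$$

**Proof** We have $|\partial_v\sigma_\pm|\le1/2$, and $b_\sigma(u)=B(u_1)$ unless $3/8<|u_1|<5/8$. So the implicit function theorem gives $\|b_\sigma\|_\beta\le C$. Also $|b_\sigma|\le1/2$, and Assumption A holds.

Let $\|a\|\le\rho:=1/(8\sqrt d)$, so that $|k_a|\le1/8$. The function $b_\sigma-k_a$ is at most $-1/8$ for $|u_1|\le1/4$, and it is positive for $|u_1|=1$. For $\pm u_1\ge1/4$ we have $1/2\le\pm\partial_1(b_\sigma-k_a)\le3$. This gives the inequality in B(ii).

It also shows that $b_\sigma-k_a$, as a function of $u_1$, has exactly two zeros $x_-<-1/4$ and $x_+>1/4$. As functions of $a$, they have bounded $\beta$-Hölder norm, uniformly in $u'$. By (2),
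$$\Psi(a)=q2^{-d}\int\Big[2\int_{x_-}^{x_+}z\,du_1-\int_{-1}^1z\,du_1\Big]du',$$
so $\Psi$ has bounded $\beta$-Hölder norm on $\{\|a\|\le\rho\}$. At $a=0$ we have $x_\pm=\pm(1/2+\sigma_\pm(0,u'))$, which gives (4).

Differentiating in $a$, we get for $t=(t_1,t',t_d)$
$$t^T\Psi'(a)t\ge c\sum_\pm\int(t_1x_\pm+t'^Tu'+t_d)^2du'\ge c\|t\|^2.$$
Indeed, the sum is at least $ct_1^2$ because $x_+-x_-\ge1/2$. It then also bounds a multiple of $\int(t'^Tu'+t_d)^2du'$.

Thus $L$ is strongly convex on $\{\|a\|\le\rho\}$ and convex on $\mathcal A$, while $\|\Psi(0)\|\le Cc_0$. For small $c_0$, it follows that $\|a^*\|\le C\|\Psi(0)\|\le\rho/2$ and that Assumption B holds. Finally, $\|\Psi(0)\|=\|\Psi(0)-\Psi(a^*)\|\le C\|a^*\|$. ■

The next lemma shows that a small displacement of a random boundary has a quadratic cost, although each label is a deterministic function of the boundary. We write $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, and $e_i$ for the $i$th unit vector.

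**Lemma 9** *Let $\xi$ and $\zeta$ be independent, with density $\kappa(x)=(1-|x|)_+$. Let $\psi_1,\dots,\psi_k\in[-1,1]$ be distinct. For $t\in\mathbb R^k$, let $\mu_t$ be the law of $(\mathbb 1\{\xi+\zeta\psi_j\le t_j\})_{j\le k}$. Put $\Delta_i:=\min_{j\ne i}|\psi_j-\psi_i|$, with $\Delta_1:=2$ if $k=1$. Then for all $i$, all $s$ and all values of $t_j$, $j\neq i$,*
$$\int_{\mathbb R}H^2(\mu_t,\mu_{t-se_i})\,dt_i\le2^ks^2\big(1+\log(4/\Delta_i)\big).$$

**Proof** Prescribe the values of the indicators with $j\ne i$. Given $\xi+\zeta\psi_i=r$, they restrict $\zeta$ to an interval $I(r)$, possibly empty. Its finite endpoints are maxima or minima of affine functions of $r$, with slopes at most $1/\Delta_i$ in absolute value. Let
$$f(r):=\int_{I(r)}\kappa(r-\zeta\psi_i)\,\kappa(\zeta)\,d\zeta .$$
Then $0\le f\le1$, and $f$ is Lipschitz with constant $1+2/\Delta_i\le\Lambda:=4/\Delta_i$.

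The two outcomes that agree with the prescription have probabilities $\Phi(t_i):=\int_{-\infty}^{t_i}f$ and $\int_{t_i}^\infty f$. By symmetry, we only treat the first.

The Lipschitz property gives $f^2\le2\Lambda\Phi$. Hence $\sqrt\Phi$ is Lipschitz, and
$$\int_{\Phi>0}\frac{f^2}{\Phi}\le\sqrt{2\Lambda}\int_{0<\Phi\le1/\Lambda}\frac f{\sqrt\Phi}+\int_{\Phi>1/\Lambda}\frac f\Phi\le2\sqrt2+\log\Lambda .$$
By the Cauchy–Schwarz inequality,
$$\int\Big(\sqrt{\Phi(r)}-\sqrt{\Phi(r-s)}\Big)^2dr\le\frac{s^2}4\int_{\Phi>0}\frac{f^2}\Phi\le s^2(1+\log\Lambda).$$
Now sum over the $2^k$ outcomes. ■

**Proof of Theorem 3** Suppose first that $d\ge3$.

*Step 1: the priors.* Let $\varphi:\mathbb R\to[0,1]$ be $C^\infty$ and positive exactly on $(-1,1)$, with $\varphi(0)=1$. For small constants $c_1,c_2$, put
$$\ell:=1/\lceil n^{1/(\beta+d-1)}\rceil,\qquad\tau:=c_2\,\ell^{(d-2)/(2\beta+1)},\qquad\delta:=(\tau\ell)^\beta\asymp n^{-\alpha}.$$
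Divide $[-1,1]^{d-2}$ into $\ell^{2-d}$ cubes of side $2\ell$. For the cube with center $y=(y_2,\dots,y_{d-1})$, let
$$\chi_y(v,u'):=\varphi(v/\ell)\prod_{i=2}^{d-1}\varphi\big((u_i-y_i)/\ell\big).$$
Let all $\xi_{\pm,y}$ and $\zeta_{\pm,y}$ be independent with density $\kappa$. For $\theta\in\{0,1\}$, prior number $\theta$ is the law of
$$\sigma_\pm(v,u'):=c_1\ell^\beta\sum_y\chi_y(v,u')\Big\{\xi_{\pm,y}+\zeta_{\pm,y}\frac v\ell+\theta\tau^\beta\varphi\Big(\frac v{\tau\ell}\Big)\Big\}.\tag{5}$$
After rescaling the arguments by $\ell$, each summand has bounded $\beta$-Hölder norm, because $\tau\le1$. The supports of the summands have disjoint interiors. So $\|\sigma_\pm\|_\beta\le Cc_1\le c_0$, and for large $n$ both priors are concentrated on $\mathcal P(g,q)$.

*Step 2: the parameters are separated.* Let $\theta=0$. By (4), $\Psi(0)$ is a sum of $2\ell^{2-d}$ independent vectors, each of norm at most $C\ell^{\beta+d-2}$. Its mean is zero, since the linear terms are centered and the quadratic terms cancel in expectation. Therefore
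$$\mathbb E\|\Psi(0)\|^2\le C\ell^{2\beta+d-2}=o(\delta^2),$$
because $\delta^2\asymp\ell^{2\beta+(d-2)2\beta/(2\beta+1)}$ and $d\ge3$.

Passing to $\theta=1$ adds a fixed positive multiple of $\delta$ to the last coordinate of $\Psi(0)$. By Lemma 8, there is a $c_3>0$ such that, with prior probability tending to one,
$$\|a^*\|\le c_3\delta\ \text{ if }\theta=0,\qquad\|a^*\|\ge3c_3\delta\ \text{ if }\theta=1.\tag{6}$$

*Step 3: the laws of the data are close.* Flipping labels independently does not increase the Hellinger distance, so in this step we may take $q=1$. For each of the $2\ell^{2-d}$ pairs $(\pm,y)$, define the cell
$$R:=\Big\{x:\ \pm u_1>0,\ \ \big||u_1|-1/2-v\big|<3c_1\ell^\beta\chi_y(v,u')\Big\}.$$
The cells are disjoint, and $nG(R)\le Cc_1$. The term in braces in (5) is at most $3$ in absolute value on the support of $\chi_y$. So outside the cells, and apart from a null set, the labels depend neither on $\theta$ nor on the random coefficients.

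For $x\in R$, put
$$\psi:=\frac v\ell,\qquad t:=\frac{|u_1|-1/2-v}{c_1\ell^\beta\chi_y(v,u')},\qquad s:=\tau^\beta\varphi(\psi/\tau).$$
The label of $x$ is $1$ exactly when $\xi_{\pm,y}+\zeta_{\pm,y}\psi\le t-\theta s$. Given $X\in R$, the variables $t$ and $\psi$ are independent, $t$ is uniform on $(-3,3)$, and $\psi$ has a density proportional to $\varphi$. In particular, $\mathbb Es^2\le C\tau^{2\beta+1}$.

Suppose that $R$ contains $k$ features, with values $(\psi_j,t_j,s_j)_{j\le k}$. Given the features, their labels have the law $\mu_{t-\theta s}$ of Lemma 9. Pass from $t$ to $t-s$ one coordinate at a time, and in the $i$th step integrate over $t_i$ first. The triangle inequality and Lemma 9 give
$$\mathbb E\big[H^2(\mu_t,\mu_{t-s})\mid k\big]\le k\,2^k\sum_{i=1}^k\mathbb E\big[s_i^2(1+\log(4/\Delta_i))\mid k\big]\le Ck^32^k\tau^{2\beta+1}.$$
Here we used $\mathbb E[\log(4/\Delta_i)\mid\psi_i,k]\le Ck$, which holds because the $\psi_j$ have a bounded density. The count $k$ is binomial with bounded mean, so $\mathbb E\,k^32^k\le C$.

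The features have the same law under both priors. Given the features, the labels in different cells are independent, and $H^2$ is subadditive for product measures. So the squared Hellinger distance between the two marginal laws of the sample is at most
$$C\ell^{2-d}\tau^{2\beta+1}=Cc_2^{2\beta+1}.$$
For small $c_2$, their total variation distance is at most $1/2$.

*Step 4: conclusion.* Consider the test that decides $\theta=1$ when $\|\tilde a_n\|>2c_3\delta$. Under one of the priors, it errs with probability at least $1/4$. If it errs and (6) holds, then $\|\tilde a_n-a^*\|\ge c_3\delta$. This proves the theorem for $d\ge3$.

For $d=2$, use (5) with $\tau=1$ and all $\xi,\zeta$ equal to zero. Then (6) holds surely. The two samples can be coupled to agree unless a feature falls in one of the two cells, which has probability at most $Cc_1\le1/2$. Step 4 is unchanged. ■

### 4.3 Proof of Theorem 4

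We first reduce the problem to estimating $\Psi$ at a fixed point.

**Lemma 10** *Consider a class of distributions satisfying Assumptions A and B. Let $r_n\ge1/n$, with $nr_n$ non-decreasing. Suppose that there are statistics $T_n(a)$, based on $n$ observations, such that*
$$\big(\mathbb E\|T_n(a)-\Psi(a)\|^2\big)^{1/2}\le C\big(r_n+n^{-1/2}\|a-a^*\|\big)$$
*for large $n$, uniformly over the class and over $\|a-a^*\|\le1/(2M)$. Then there is an estimator $\tilde a_n\in\mathcal A$ with $\mathbb E\|\tilde a_n-a^*\|^2\le Cr_n^2$, uniformly over the class.*

**Proof** Let $a_0$ be an empirical risk minimizer for half of the sample. By B(i) and the Vapnik–Chervonenkis inequality, $\|a_0-a^*\|\le1/(4M)$ except with probability $Ce^{-cn}$. Since $\mathcal A$ is bounded, we may condition on such an $a_0$. Let $\Pi$ be the projection onto $\{a\in\mathcal A:\|a-a_0\|\le1/(4M)\}$. This convex set contains $a^*$ and lies within distance $1/(2M)$ of it.

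By B(i), B(iii) and $\Psi(a^*)=0$, there are constants $\eta>0$ and $c_*\in(0,1/2)$ with
$$\|a-\eta\Psi(a)-a^*\|\le(1-2c_*)\|a-a^*\|,\qquad a\in\mathcal N.$$
From the other half of the sample, take disjoint blocks of sizes $n_j=\lfloor n/(4j^2)\rfloor$, $j\le J:=\lceil\log^2n\rceil$. Starting at $a_0$, apply the update $a\mapsto\Pi(a-\eta T_{n_j}(a))$ with block $j$, in the order $j=J,\dots,1$.

We have $r_{n_j}\le Cj^2r_n$. So for large $n$, the update with block $j$ turns a root mean square error $e$ into at most $(1-c_*)e+Cj^2r_n$. The final error is at most
$$(1-c_*)^J+Cr_n\sum_jj^2(1-c_*)^{j-1}\le Cr_n .\qquad■$$

Next we need local pilot estimators of $b$. From now on, all polynomials have degree less than $\beta$, and $\|\cdot\|_Q$ is the supremum norm on $Q$.

**Lemma 11** *Suppose that Assumption A holds. Let $Q\subset\mathcal U$ be a cube with side $\ell\le c$, where $n\ell^{\beta+d-1}\ge1$. There is a polynomial $\hat p_Q$ with $\|\hat p_Q\|_Q\le7/8$, computed from the sample without knowledge of $g$ or $F_0$, such that $E_Q:=\|\hat p_Q-b\|_Q$ satisfies*
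$$\mathbf P(E_Q\ge t)\le C\exp(-cn\ell^{d-1}t)\qquad\text{for }t\ge C_0\ell^\beta .$$

**Proof** Rescale $Q$ to the unit cube. Consider the grid of polynomials with $\|p\|_Q\le7/8$ whose coefficients in the rescaled variable lie in $\ell^\beta\mathbb Z$. Let $\hat p_Q$ be a grid point whose subgraph makes the fewest errors on the observations with $U_i\in Q$. Rounding a Taylor polynomial of $b$ gives a grid point $p_Q$ with $\|p_Q-b\|_Q\le C\ell^\beta$.

Let $p$ be a grid point with $s:=\|p-b\|_Q\ge C_0\ell^\beta$. By equivalence of norms on polynomials, $\int_Q|p-p_Q|\ge c\ell^{d-1}(s-C\ell^\beta)$. If $C_0$ is large, the difference between the losses of $p$ and $p_Q$ on $\{U\in Q\}$ therefore has mean at least
$$M^{-2}\int_Q|p-b|-M\int_Q|p_Q-b|\ge c\ell^{d-1}s .$$
It is bounded by one, and its second moment is at most $C\ell^{d-1}s$. By Bernstein's inequality, $\mathbf P(\hat p_Q=p)\le\exp(-2cn\ell^{d-1}s)$.

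For $s\ge t$, this is at most $\exp(-cn\ell^{d-1}t)\exp(-cs/\ell^\beta)$. The second factor has a bounded sum over the grid, since the number of grid points with $s\le k\ell^\beta$ grows polynomially in $k$. ■

Fix $a$ with $\|a-a^*\|\le1/(2M)$. Let $K$ be a bounded kernel, supported on $[0,1]$, with integral one and vanishing moments of all positive integer orders less than $\beta$. For $w\le1/(2M)$, put $K_w:=K(\cdot/w)/w$ and
$$\omega(x):=K_w(v-k_a(u))\,z(u).$$
Then $\|\omega\|\le C/w$, and by B(iii),
$$\int\omega\,m\,dx=\int K_w(s)\,\Psi(a+se_d)\,ds=\Psi(a)+O(w^\beta).\tag{7}$$
Apply B(ii) to $a+se_d$ for $0\le s\le w$. For every non-increasing $f\ge0$ and every cube $Q$ of side $\ell$, including $Q=\mathcal U$, this gives
$$\int_{u\in Q}\|\omega(x)\|\,f(|v-b(u)|)\,dx\le C\ell^{d-2}\int_0^\infty f(t)\,dt .\tag{8}$$

**Proof of Theorem 4** Let $w:=(\varepsilon_n/n)^{1/(2\beta+1)}$, so that $w^\beta=n^{-\alpha}$. By (7) and Lemma 10, it suffices to estimate $\int\omega m$ with root mean square error $Cn^{-\alpha}$. Constant factors in the sample size do not matter, so we may use a fixed number of independent samples of size $n$.

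*Step 1: pilots.* Put $\nu_\ell:=n\ell^{\beta+d-1}$ and $\rho_\ell:=C_1\ell^\beta$. Here $C_1\ge8C_0$ is so large that, on every cube of side $\ell$, the function $b$ is within $\rho_\ell/8$ of a polynomial.

Call a negative power $\ell$ of two a *level* if $\nu_\ell\ge1$, $\rho_\ell\le1/2$ and Lemma 11 applies. The smallest level is $\ell_0\asymp n^{-1/(\beta+d-1)}$, and the largest is a constant. For each level, partition $\mathcal U$ into cubes of side $\ell$. Compute all the $\hat p_Q$ from the first sample.

*Step 2: weights.* By equivalence of norms, there is an $N=N(d,\beta)$ with the following property. If a cube $Q$ is divided into $N$ congruent subcubes, then every non-zero polynomial $p$ has constant sign and satisfies $|p|\ge\|p\|_Q/2$ on one of them.

For a cube $Q$ of level $\ell$, consider the $2N$ regions
$$A^\pm:=\{x:\ u\in Q',\ \ \rho_\ell/8<\pm(v-\hat p_Q(u))<\rho_\ell/4\},$$
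where $Q'$ runs through the subcubes. Let $\pi(A^+)$ be the fraction of the $G$-mass of $A^+$ that lies above $b$. Let $\pi(A^-)$ be the fraction of $A^-$ that lies below $b$.

If $E_Q\le\rho_\ell/8$, then all $2N$ fractions equal one. If $E_Q>\rho_\ell$, then on some subcube $\hat p_Q-b$ has constant sign and absolute value at least $(7/16-1/8)\rho_\ell>\rho_\ell/4$. In that case, one of the fractions equals zero.

Given the pilots, the statistic
$$\hat\pi(A^\pm):=\frac{P_n\big[(1\mp Y/q)\,\mathbb 1_{A^\pm}(X)\big]}{2\,G(A^\pm)}$$
is unbiased for $\pi(A^\pm)$, with variance at most $C/\nu_\ell$. Take $2N$ further samples, and use the $i$th of them for the $i$th region of every cube. Let $W_Q$ be the product of the $2N$ statistics belonging to $Q$. Conditionally on the pilots:

- (a) $\mathbb EW_Q^2\le C$.
- (b) If $E_Q\le\rho_\ell/8$, then $\mathbb E(1-W_Q)^2\le C/\nu_\ell$.
- (c) If $E_Q>\rho_\ell$, then $\mathbb EW_Q=0$, and $\mathbb EW_QW_{\tilde Q}=0$ for every other cube $\tilde Q$ of the same level.

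For the last claim, note that $\mathbb E\,\hat\pi(A)\hat\pi(\tilde A)=(1-1/n)\pi(A)\pi(\tilde A)$ when $A$ and $\tilde A$ are disjoint and use the same sample.

*Step 3: the statistic.* Assign $x=(u,v)$ to the largest cube $Q\ni u$ for which $|v-\hat p_Q(u)|>\rho_\ell$, where $\ell$ is the level of $Q$. Put $W(x):=W_Q$ and $\hat h(x):=\operatorname{sign}(\hat p_Q(u)-v)$. If there is no such cube, put $W(x):=\hat h(x):=0$. With one more sample, define
$$T(a):=-P_n\big[Y\omega(X)(1-W(X))\big]-q\int\omega\,W\hat h\,g\,dx .$$
Since $m=-qh_0g$, we have $T(a)-\int\omega m=D_1-D_2$, where
$$D_1:=-(P_n-P)\big[Y\omega(1-W)\big],\qquad D_2:=q\int\omega\,W(\hat h-h_0)\,g\,dx .$$

*Step 4: the term $D_1$.* Fix $x$ and put $t:=|v-b(u)|$. We claim that
$$\mathbb E(1-W(x))^2\le C\min\big\{1,(\varepsilon_n/t)^{1+(d-1)/\beta}\big\}.\tag{9}$$
For $t<2\rho_{\ell_0}$, this follows from (a).

Otherwise, let $\ell_1$ be the largest level with $2\rho_{\ell_1}\le t$. Then $\rho_{\ell_1}\asymp t$, and so $\nu_{\ell_1}\asymp(t/\varepsilon_n)^{1+(d-1)/\beta}$. By Lemma 11, all cubes $Q\ni u$ of levels $\ell\ge\ell_1$ have $E_Q\le\rho_\ell/8$, except with probability
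$$\sum_{\ell\ge\ell_1}Ce^{-c\nu_\ell}\le C/\nu_{\ell_1}.$$
When they do, $x$ is assigned to one of them and (b) applies. On the exceptional event we use (a). This proves (9).

The integral over $t>0$ of the right side of (9) is at most $C\varepsilon_n$. So by (8),
$$\mathbb E\|D_1\|^2\le\frac C{nw}\int\|\omega\|\,\mathbb E(1-W)^2\,dx\le\frac{C\varepsilon_n}{nw}=Cn^{-2\alpha}.$$

*Step 5: the term $D_2$.* Write $D_2=\sum_QW_QI_Q$, where $I_Q$ is the integral of $q\omega(\hat h-h_0)g$ over the points assigned to $Q$. The vectors $I_Q$ depend only on the pilots.

If $x$ is assigned to $Q$ and $\hat h(x)\ne h_0(x)$, then $v$ lies between $\hat p_Q(u)$ and $b(u)$. Hence $E_Q>\rho_\ell$ and $E_Q\ge|v-b(u)|$. By (c), the terms $W_QI_Q$ of a given level are therefore orthogonal. Moreover, by (8),
$$\|I_Q\|\le C\int_{u\in Q}\|\omega\|\,\mathbb 1\{E_Q\ge\rho_\ell\vee|v-b(u)|\}\,dx\le C\ell^{d-2}E_Q .\tag{10}$$
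Since $\nu_\ell\ge1$, Lemma 11 gives
$$\mathbb E\big[E_Q\mathbb 1\{E_Q\ge\rho_\ell\vee t\}\big]\le C\rho_\ell\exp(-c\nu_\ell-ct/\rho_\ell).$$
Bound $\|I_Q\|^2$ by the product of the two bounds in (10), and sum over the cubes of level $\ell$. By (a), and by (8) for the cube $\mathcal U$,
$$\mathbb E\Big\|\sum_{Q\text{ of level }\ell}W_QI_Q\Big\|^2\le C\ell^{d-2}\rho_\ell^2\,e^{-c\nu_\ell}.$$
For $\ell=2^j\ell_0$ we have $\nu_\ell\ge2^j$. Minkowski's inequality now yields
$$\big(\mathbb E\|D_2\|^2\big)^{1/2}\le C\ell_0^{\beta+(d-2)/2}\le C\ell_0^{\beta+(d-2)\beta/(2\beta+1)}\le Cn^{-\alpha}.\qquad■$$

### 4.4 Proof of Theorem 6 and Theorem 7

The two upper bounds start in the same way. Apply Lemma 11 on a single partition, with side $\ell\asymp(\log n/n)^{1/(\beta+d-1)}$, and call the resulting piecewise polynomial $\hat b$. Let $\bar\varepsilon:=C_2\ell^\beta$. For large $C_2$, we have $\sup|\hat b-b|<\bar\varepsilon$ except with probability $O(n^{-4})$. All statistics below are bounded by $Cn$, so the exceptional event adds $O(n^{-2})$ to their mean square errors. We condition on a $\hat b$ outside this event.

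Let $S:=\{x:|v-\hat b(u)|\le\bar\varepsilon\}$. Off $S$, we have $h_0=\operatorname{sign}(\hat b(u)-v)$. Define $\omega$ with $w:=(\bar\varepsilon/n)^{1/(2\beta+1)}$. On a second sample, the statistic
$$T_S:=-P_n[Y\omega\mathbb 1_S]$$
is unbiased for $\int_S\omega m$. By (8), $\int_S\|\omega\|\le C\bar\varepsilon$. So the variance of $T_S$ and the squared bias in (7) are both at most
$$C\bar\varepsilon/(nw)=Cw^{2\beta}\le Cn^{-2\alpha}\log n .$$
In view of Lemma 10, it remains to estimate $\int_{S^c}\omega m$.

**Proof of Theorem 6** Here $\int_{S^c}\omega m=-qI$, where $I:=\int_{S^c}\omega h_0g$ can be computed from $\hat b$ and $g$. By (7),
$$\|I\|\le C(\|a-a^*\|+w^\beta+\bar\varepsilon).$$
The estimator $\hat q:=-P_n[Y\mathbb 1\{V>3/4\}]/G(V>3/4)$ is unbiased for $q$, with variance at most $C/n$. Replacing $qI$ by $\hat qI$ thus costs at most $Cn^{-1/2}\|I\|$ in root mean square. Since $\bar\varepsilon^2/n\le\bar\varepsilon/(nw)$, Lemma 10 applies to $T_S-\hat qI$, with $r_n=n^{-\alpha}\sqrt{\log n}$. ■

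**Proof of Theorem 7** For the upper bound, choose $K$ with vanishing moments of all positive integer orders less than $\gamma$, and let $w':=n^{-1/(2\gamma+1)}$. We extrapolate $m$ from the side that faces away from the boundary. Put
$$\tilde\omega(u,y):=\int_{v>\hat b(u)+\bar\varepsilon}\omega(u,v)K_{w'}(y-v)\,dv+\int_{v<\hat b(u)-\bar\varepsilon}\omega(u,v)K_{w'}(v-y)\,dv .$$
As $K$ is supported on $[0,1]$, the points $(u,y)$ and $(u,v)$ in these integrals lie on the same side of $b$. By Assumption C,
$$\int\tilde\omega\,m=\int_{S^c}\omega\,m+O(w'^\gamma).$$
Also $\|\tilde\omega\|\le C/w'$ and $\int\|\tilde\omega\|\le C$. So $-P_n[Y\tilde\omega]$ is unbiased for $\int\tilde\omega m$, with variance at most $C/(nw')$. Apply Lemma 10 to $T_S-P_n[Y\tilde\omega]$.

For the lower bound, note that $\mathcal P(g,1)\subset\mathcal P_\gamma$ for uniform $g$. So Theorem 3 gives the term $n^{-2\alpha}$.

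For the other term, take noise-free labels and $b(u)=B(u_1)$. Compare the uniform density, for which $a^*=0$, with
$$g_1(x):=2^{-d}\big(1+c_4w'^\gamma\varphi_1(v/w')\,\varphi(4u_1)\big).$$
Here $\varphi_1$ is $C^\infty$ and supported on $[-1,1]$, with $\varphi_1(0)=1$ and $\int\varphi_1=0$. For large $n$, the perturbation lies above the boundary. It changes $L$ by $o(1)$ uniformly, and it adds to $\Psi(a)$ the vector
$$2^{-d}c_4w'^\gamma\int\varphi_1(k_a(u)/w')\,\varphi(4u_1)\,z(u)\,du .$$
This function of $a$ has $\gamma$-Hölder norm at most $Cc_4$, and its value at $a=0$ has norm of order $w'^\gamma$.

For small $c_4$ and large $n$, the strong convexity on $\{\|a\|\le\rho\}$ found in Lemma 8 is therefore preserved. Also, $L-\min L$ stays bounded away from zero outside this ball. Hence the perturbed distribution belongs to $\mathcal P_\gamma$ and has $\|a^*\|\asymp w'^\gamma$.

The squared Hellinger distance between the two samples is at most $Cc_4^2nw'^{2\gamma+1}=Cc_4^2$. Step 4 in the proof of Theorem 3 now gives the term $n^{-2\gamma/(2\gamma+1)}$. ■
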